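# A phase transition in the identifiability of stochastic expansions in an overcomplete wavelet dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random function is formed by adding wavelets whose scales $a$ and positions are the points of a Poisson process of intensity $\mu a^{-\zeta}$, with independent normal coefficients of variance $a^{-\delta}$. We ask whether the sum determines its terms. For Cauchy wavelets of order $\alpha>1/2$ with complex coefficients, it almost surely does if $\zeta>0$. If $\zeta=0$ there is a critical value of $\mu$, which lies between $\kappa/2-1/4$ and $\kappa/2$, where $\kappa=\alpha+\delta/2$. Below this interval, every component is determined by the high frequencies of the function alone. Above it, the posterior law of the components up to any fixed scale has the same null sets as the prior, even for noiseless data. If the positions and scales are known, the critical value is exactly $\kappa$. For sufficiently regular compactly supported wavelets, with $\zeta=0$ and $\delta>1$, the same equivalence of posterior and prior holds for large $\mu$ and fails for small $\mu$.

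*Key words and phrases:* Blaschke products – Continuous wavelet dictionaries – Identifiability – Nyquist density – Poisson processes

## 1. Introduction

### 1.1. Background

Abramovich, Sapatinas & Silverman (2000) proposed modelling a function as a sum of wavelets placed at arbitrary positions and scales by a marked Poisson process. They found the Besov spaces that contain the realizations, and suggested using the models as priors. This programme was developed by Chu, Clyde & Liang (2009) and Wolpert, Clyde & Tu (2011). Finer regularity properties of related sums were obtained by Saes & Seuret (2023).

Much of the appeal of these models is that the components are meant to represent actual features of the function. In some applications they are the object of inference; see, for example, House, Clyde & Wolpert (2011). In an overcomplete dictionary, however, a function has many expansions. It is not clear that the prior selects one of them, however many data are collected.

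### 1.2. Recovering the components

We show that the answer can depend on the constant factor in the intensity. This constant has no effect on Besov regularity, and changes the covariance only by a scalar multiple. Nevertheless, as it increases, the model can pass from a phase in which the function determines every component to one in which no nontrivial statement about the components up to a given scale can be made with certainty. For Cauchy wavelets the transition occurs within $1/4$ of *half the Nyquist intensity*.

The factor of one half is familiar from finite sparse representations (Donoho & Elad, 2003), and Wu & Verdú (2010) obtained dimension-counting thresholds for random vectors. Recovery theorems in continuous dictionaries generally assume separated components (Candès & Fernandez-Granda, 2014) or finitely many positive ones (Schiebinger, Robeva & Recht, 2018). Here there are infinitely many components, with neither separation nor positivity.

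For Cauchy wavelets the question concerns the uniqueness of a Wolff–Denjoy series. Uniqueness is classical if the poles satisfy the Blaschke condition. It fails among summable coefficients if the poles approach almost every boundary point nontangentially (Brown, Shields & Zeller, 1960), as ours do in the critical case. Uniqueness for arbitrary poles requires almost exponential decay of the coefficients (Sibilev, 1996), whereas ours decay polynomially.

The closest results on critical densities concern linear problems with known points. Seip (1993) found the Nyquist density for Cauchy wavelets, and LeBlanc (1990) and Bomash (1992) studied random zero sets in Bergman spaces. Theorem 2 below is a Poisson counterpart of these results. We know of no earlier threshold theorem for these expansions when the positions and scales are unknown.

### 1.3. Models and definitions

We work on the circle $\mathbb R/\mathbb Z$. For $\lambda=(a,b)$, let $\psi_\lambda$ be the periodization of $a^{1/2}\psi(a(t-b))$. Its Fourier coefficients are $a^{-1/2}\hat\psi(j/a)e^{-2\pi ijb}$.

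Fix $a_0\ge1$, $\mu>0$, $\delta\ge0$ and $0\le\zeta\le1$. Let $S$ be a Poisson process on $(a_0,\infty)\times[0,1)$ with intensity $\mu a^{-\zeta}\,da\,db$. Given $S$, let the $\omega_\lambda$ be independent centred normal variables with $E|\omega_\lambda|^2=a^{-\delta}$, and put

$$f=\sum_{\lambda\in S}\operatorname{Re}(\omega_\lambda\psi_\lambda).\tag{1}$$

We identify $f$ with its sequence of Fourier coefficients, so it may be a distribution. Two versions of (1) are considered.

In the *compactly supported model*, the coefficients are real. The wavelet is real and nonzero, has mean zero, and is supported in an interval of length $\ell\le a_0/2$.

In the *Cauchy model* of order $\alpha>1/2$, the coefficients are circularly symmetric complex normal variables, and

$$\hat\psi(\xi)=\xi^\alpha e^{-\xi}1_{\xi>0},\qquad \psi(t)=\Gamma(\alpha+1)(1-2\pi it)^{-\alpha-1}.$$

For this model we set $\kappa=\alpha+\delta/2$. We call a real function $f_0$ of mean zero *coarse* if $|\hat f_0(j)|\le Cj^Ce^{-j/a_0}$ for some $C$ and all $j\ge1$. Trigonometric polynomials of mean zero are coarse, as are finite sums of components with $a\le a_0$.

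Write $\Xi=\{(\lambda,\omega_\lambda):\lambda\in S\}$. Let $\Xi_A$ be the finite set of components with $a\le A$, let $f_A$ be their sum, and let $f^A=f-f_A$. Two measures are *equivalent* if they have the same null sets.

The model is **identifiable** if $\Xi$ is almost surely a measurable function of $f$. It is **opaque** if, for every $A$, the joint law of $(\Xi_A,f)$ is equivalent to the product of its marginals. In an opaque model, exact knowledge of $f$ does not even settle whether $\Xi_A$ is empty.

## 2. Identifiability properties of the random functions

Our main result is the following.

**Theorem 1.** *Consider the Cauchy model.*

*(a) If $\zeta>0$, or if $\zeta=0$ and $\mu<\kappa/2-1/4$, the model is identifiable. Moreover, there is a measurable rule which, with probability one, recovers $\Xi$ and $f_0$ from $f_0+f$ simultaneously for all coarse $f_0$. In particular, for any $J$, the coefficients $\hat f(j)$, $j\ge J$, determine $\Xi$.*

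*(b) If $\zeta=0$ and $\mu>\kappa/2$, the model is opaque. Moreover, the laws of $f_0+f$ and $f$ are equivalent for every coarse $f_0$.*

*(c) For $\zeta=0$ there is a number*

$$\mu_c\in[\kappa/2-1/4,\ \kappa/2]$$

*such that the model is identifiable if $\mu<\mu_c$ and is not identifiable if $\mu>\mu_c$.*

The next theorem explains why we call $\kappa$ the Nyquist intensity. When $\delta=0$, it coincides with the critical density of Seip (1993).

**Theorem 2.** *Consider the Cauchy model with $\zeta=0$. If $\mu<\kappa$, the coefficients are almost surely determined by $(S,f)$. If $\mu>\kappa$ then, almost surely, the law of any finite set of coefficients given $(S,f)$ is equivalent to their law given $S$.*

For compactly supported wavelets, part of our result uses a unique continuation property. Here and below, the support of a wavelet means the smallest closed interval outside which it vanishes.

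**(U)** If $x$ is interior to the supports of finitely many distinct $\psi_\lambda$, no nontrivial linear combination of them has zeros accumulating at $x$.

Every derivative of $\exp\{-1/(1-t^2)\}1_{|t|<1}$ satisfies (U). Indeed, near $x$ each component has the form $Re^T$ with $R$ and $T$ rational, and distinct components have exponents $T$ with different pairs of poles. Such functions are analytic near $x$. They are linearly independent, by the usual induction of dividing by one term and differentiating.

**Theorem 3.** *Consider the compactly supported model, and suppose that $|\hat\psi(\xi)|\le C(1+|\xi|)^{-\tau}$ with $2\tau>1+\delta$.*

*(a) If $\zeta=0$ and $\mu$ is sufficiently large, the model is opaque.*

*(b) If $\delta>1$, and either $\zeta>0$ or $\mu$ is sufficiently small, the model is not opaque.*

*(c) If the conditions of (b) hold and $\psi$ satisfies (U), the model is identifiable.*

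The decay assumption follows from the regularity assumption in Theorem 1 of Abramovich, Sapatinas & Silverman (2000). Parts (a) and (b) therefore apply to the orthonormal wavelets used there.

Finally, suppose that $\Xi$ is drawn from the model and that we observe $dY_n=f\,dt+n^{-1/2}dW$, where $W$ is an independent Brownian motion. Probability statements refer to the joint law.

**Theorem 4.** *(a) Assume the conditions of Theorem 1(a). Put $r_n=n^{-1/2}$ if $\zeta>0$. If $\zeta=0$, put $r_n=n^{-\theta}$ for any*

$$0<\theta<\frac12-\frac{\mu}{\kappa-1/2}.$$

*Let $\Xi'$ be drawn from the posterior given $Y_n$. For each fixed $A_0$, every component of $\Xi_{A_0}$ is within $O_P(r_n)$ of a component of $\Xi'$ in scale, position and coefficient. The same holds with $\Xi$ and $\Xi'$ interchanged.*

*(b) In any opaque model, the posterior law of $\Xi_A$ given $Y_n$ converges in total variation, in probability, to a random law equivalent to the prior.*

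In the proofs, $C$ and $c$ denote positive constants whose values may change. We shall use two general observations.

First, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Section 15.A). For identifiability it is therefore enough to prove that $\Xi\mapsto f$ is injective on a set of probability one.

Secondly, the following condition implies opacity:

$$f^A+v\ \text{ and }\ f^A\ \text{ have equivalent laws, for every } A \text{ and every possible value } v \text{ of } f_A.\tag{2}$$

Indeed, $\Xi_A$ and $f^A$ are independent. Under (2), the law of $(\Xi_A,f)$ is thus equivalent to the product of the laws of $\Xi_A$ and $f^A$, and the law of $f$ is equivalent to that of $f^A$.

### 2.1. Identifiability: Cauchy wavelets

Associate with each component a *node* in the unit disc and a weight,

$$z_\lambda=e^{-1/a-2\pi ib},\qquad c_\lambda=a^{-\alpha-1/2}\omega_\lambda .$$

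The weight has variance $a^{-2\beta}$, where $\beta=\kappa+1/2>1$. For $j\ge1$,

$$2j^{-\alpha}\hat f(j)=m_j:=\sum_{\lambda\in S}c_\lambda z_\lambda^j.\tag{3}$$

Observing $f$ is thus the same as observing the sequence $m=(m_j)$.

Let $\mu_0=\mu$ if $\zeta=0$, and $\mu_0=0$ otherwise. Call a configuration *typical* if it has finitely many components below each scale, distinct nodes and nonzero weights, and if

$$\frac1{\log A}\sum_{a\le A}\frac{g(b)}a\to\mu_0\int_0^1 g,\qquad \sum_\lambda a^\gamma|c_\lambda|<\infty\tag{4}$$

for every continuous periodic $g$ and every $\gamma<\kappa-1/2$.

Almost every configuration is typical. The first sum in (4), less its mean, is an $L^2$-bounded martingale in $A$, and it suffices to consider a countable dense set of $g$. The second sum has finite mean.

Define

$$\varphi_z(u)=\frac{u-z}{1-\bar zu},\qquad G(u,z)=-\log|\varphi_z(u)|.$$

From the identity

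$$1-|\varphi_z(u)|^2=\frac{(1-|u|^2)(1-|z|^2)}{|1-\bar zu|^2}\tag{5}$$

we obtain, as $a\to\infty$ and uniformly for $|u|\le r<1$,

$$G(u,z_\lambda)=\frac{1+o(1)}a\,\frac{1-|u|^2}{|1-ue^{2\pi ib}|^2}.$$

The last factors form a compact family of continuous functions of $b$, each with integral one. Let $u^*$ be a node minimizing $|\varphi_z(u)|$. The remaining nodes are bounded away from $u$, uniformly for $|u|\le r$. Hence (4) gives, for every $\epsilon>0$,

$$\prod_{a\le A,\ z_\lambda\ne u^*}|\varphi_{z_\lambda}(u)|\ge cA^{-\mu_0-\epsilon}\qquad(|u|\le r,\ A\ge1),\tag{6}$$

where $c>0$ depends on $r$, $\epsilon$ and the configuration. If $\zeta>0$, then $\sum1/a<\infty$ almost surely, and (6) holds with $\epsilon=0$.

*Proof of Theorem 1(a).* Choose $2\mu_0<\gamma<\kappa-1/2$. Suppose that two typical configurations give functions whose difference is coarse. Let $\sum d_z\delta_z$ be the difference of their measures $\sum c_\lambda\delta_{z_\lambda}$.

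With $r_0=e^{-1/a_0}$, the moments $e_j=\sum d_zz^j$ are $O(r^j)$ for every $r>r_0$. Fix $r\in(r_0,1)$. If $g=\sum_{j\ge1}g_jz^j$ is holomorphic near the closed disc, Cauchy's inequalities give

$$\Big|\sum_zd_zg(z)\Big|=\Big|\sum_jg_je_j\Big|\le C\sup_{|z|=r}|g(z)|.\tag{7}$$

Let $u$ be a node with $d_u\ne0$, and let $a_u$ be its scale. For $A>a_u$, let $B$ be the product of $\varphi_z$ over all nodes $z\neq u$ of either configuration with scale at most $A$. Apply (7) to

$$g(z)=z^NB(z),\qquad N=\lceil K\log A\rceil,\quad K=\gamma/\log(1/r).$$

The right side of (7) is $O(A^{-\gamma})$. By (4), so is the contribution to the left side from nodes of scale greater than $A$. The only remaining term is that at $u$. Applying (6) to each configuration, we find that

$$c\,|d_u|\,A^{-K/a_u-2\mu_0-2\epsilon}\le CA^{-\gamma}.$$

Letting $A\to\infty$ and then $\epsilon\to0$ shows that $a_u\le K/(\gamma-2\mu_0)$. Thus only finitely many $d_z$ are nonzero.

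The rational function $\sum_zd_z\,zt/(1-zt)=\sum_je_jt^j$ is holomorphic for $|t|<1/r_0$. Every node has $|z|>r_0$, so a nonzero $d_z$ would produce a pole in this region. The two configurations therefore coincide.

We have shown that $(\Xi,f_0)\mapsto f_0+f$ is injective for typical $\Xi$ and coarse $f_0$. The coarse functions form a Borel set of sequences, so the inverse is measurable. ∎

### 2.2. Opacity: Cauchy wavelets

Let $\zeta=0$ and $\mu>\kappa/2$. We shall imitate a prescribed change in $f$ by moving the nodes and weights of many components at once. The cost of the motion is measured by integration by parts. This device comes from the stochastic calculus of variations for jump processes (Bismut, 1983; Bally & Clément, 2011). The task here is to construct a motion whose cost stays bounded as finer scales are included.

For a finite complex measure $\sigma$ on the disc, write $\hat\sigma=(\int u^j\,\sigma(du))_{j\ge1}$, and let $\|\sigma\|$ be its total variation norm.

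**Proposition 1.** *For each $r<1$ there is $K<\infty$ such that, for every $\sigma$ supported in $|u|\le r$,*

$$\|\operatorname{law}(m+\hat\sigma)-\operatorname{law}(m)\|\le K\|\sigma\|.\tag{8}$$

*Proof.* We first select a separated family of components that retains almost all of the intensity. Fix $h\in(0,1)$, and put

$$t_l=e^{-lh},\qquad N_l=\lfloor1/(ht_l)\rfloor,\qquad Q=\{w:e^{-h}<\operatorname{Re}w<1,\ 0<\operatorname{Im}w<2\pi h\}.$$

For $k=(l,\nu)$ with $l\ge l_0$ and $0\le\nu<N_l$, introduce local coordinates $(w,v)\in Q\times\mathbb C$ for a node and its weight by

$$z=\exp(-t_lw-2\pi i\nu/N_l),\qquad c=t_l^\beta v.$$

As $w$ ranges over $Q$, $z$ ranges over a *cell* $Q_k$ of *level* $l$. The cells are disjoint. Take $l_0$ so large that they all lie in $|z|>\max\{e^{-1/a_0},(1+r)/2\}$.

In local coordinates the marked process has the same intensity in every cell. This intensity has a smooth positive density, even in $v$, and total mass $\mu h(e^h-1)>\mu h^2$. Multiply it by the square of a suitable smooth cut-off and normalize. We obtain a probability density $p$ with the following properties:

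- $p$ is smooth, is even in $v$, and has compact support in $Q\times(\mathbb C\setminus\{0\})$;
- $\int|\nabla p|^2/p<\infty$;
- the intensity is at least $(1-h)\mu h^2p$.

We may therefore generate $\Xi$ by placing in each cell a Poisson number, with mean $(1-h)\mu h^2$, of independent points of density $p$, and then adding an independent Poisson process. Call a cell *active* if this Poisson number is positive, and *select* its first point $(z_k,c_k)$. Given the Poisson numbers and all the other points, the selected points are independent, with density $p$ in local coordinates.

A cell is active with probability $\pi_h=1-\exp\{-(1-h)\mu h^2\}$. Put

$$\mu_h=h^{-2}\pi_h\int\operatorname{Re}w\ p(w,v)\,dw\,dv.$$

Since $\mu_h\to\mu$ as $h\to0$, we may fix $h$ so that $\mu_h>\kappa/2$.

Let $B_L$ be the product of $\varphi_{z_k}$ over the active cells of level at most $L$. Let $B_{L,k}$ be the same product with cell $k$ omitted. Lemma 1 in the Appendix shows that, for each $q>0$,

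$$E|B_L(u)|^q\le Ct_L^{q\mu_h},\qquad E\left|\frac{B_{L,k}(u)}{B_{L,k}(z)}\right|^q\le Ct_l^{q\mu_h},\tag{9}$$

uniformly over $|u|\le r$, cells $k$ of level $l\le L$, and $z\in\partial Q_k$.

We now construct the motion. Fix $|u|\le r$ and a complex number $\eta$ with $|\eta|=1$. Define

$$R(z)=\frac{\eta\,B_L(u)^2}{(u-z)B_L(z)^2},$$

$$P_k=\frac1{2\pi i}\oint_{\partial Q_k}R(z)\,dz,\qquad P_k'=\frac1{2\pi i}\oint_{\partial Q_k}(z-z_k)R(z)\,dz.$$

Until further notice, $k$ ranges over the active cells of level at most $L$. The function $R$ has a simple pole at $u$ and double poles at the $z_k$. Since $|B_L|=1$ on the unit circle, the residue theorem applied to $z^jR(z)$ gives

$$\sum_k\big(P_kz_k^j+P_k'\,jz_k^{j-1}\big)=\eta u^j+\epsilon_{L,j},\qquad|\epsilon_{L,j}|\le\frac{|B_L(u)|^2}{1-r}.\tag{10}$$

By (3), the left side of (10) is the rate of change of $m_j$ when $c_k$ has velocity $P_k$ and $z_k$ has velocity $P_k'/c_k$. In the local coordinates $(w_k,v_k)$, regarded as four real variables, this velocity is

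$$X_k=\left(-\frac{P_k'}{t_l^{1+\beta}z_kv_k},\ \frac{P_k}{t_l^\beta}\right).$$

It is smooth on a neighbourhood of the support of $p$.

Let $\Phi$ be a bounded smooth real function of finitely many of the $m_j$, with bounded derivative $D\Phi$. Integrating by parts in each $(w_k,v_k)$, conditionally on all other variables, gives

$$E\,D\Phi(m)\big[(\eta u^j+\epsilon_{L,j})_j\big]=-E\Big[\Phi(m)\sum_kD_k\Big],\tag{11}$$

where

$$D_k=\operatorname{div}_kX_k+X_k\cdot\nabla\log p(w_k,v_k).$$

The quantities $P_k$ and $P_k'$ depend only on the nodes. Hence $D_k$ involves no weight other than $v_k$. It is also an odd function of $v_k$, because the first coordinate of $X_k$ is odd in $v_k$, the second does not depend on $v_k$, and $p$ is even. Given the active cells and their nodes, the $D_k$ are therefore independent with mean zero, and so

$$E\Big(\sum_kD_k\Big)^2=E\sum_kD_k^2.\tag{12}$$

To bound these terms, write

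$$R(z)=H_k(z)\,\frac{\eta\,\varphi_{z_k}(u)^2}{(u-z)\varphi_{z_k}(z)^2},\qquad H_k(z)=\frac{B_{L,k}(u)^2}{B_{L,k}(z)^2}.$$

The function $H_k$ is independent of the contents of cell $k$. On $\partial Q_k$, both $|z-z_k|$ and $|1-\bar z_kz|$ are comparable to $t_l$, while $|\partial z_k/\partial w_k|\le t_l$. The factor multiplying $H_k$ is thus bounded on $\partial Q_k$, together with its gradient in $w_k$. The same is true of $(z-z_k)/t_l$. Since $v_k$ is bounded away from zero,

$$|D_k|\le Ct_l^{-\beta}\big(1+|\nabla\log p(w_k,v_k)|\big)\oint_{\partial Q_k}|H_k(z)|\,|dz|.$$

The contour has length $O(t_l)$, and there are $O(1/t_l)$ cells of level $l$. The Cauchy–Schwarz inequality and (9), with $q=4$, now give

$$E\sum_kD_k^2\le C\sum_{l\ge l_0}t_l^{-1}\,t_l^{-2\beta+2+4\mu_h}=C\sum_{l\ge l_0}t_l^{4\mu_h-2\kappa}=:K^2.$$

This is finite because $\mu_h>\kappa/2$, and it does not depend on $L$, $u$ or $\eta$.

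Let $L\to\infty$ in (11). By (9) and (10) the terms $\epsilon_{L,j}$ tend to zero in mean, so (12) yields

$$\big|E\,D\Phi(m)[(\eta u^j)_j]\big|\le K\|\Phi\|_\infty.$$

Integrating with respect to the polar decomposition of $\sigma$ gives $|E\,D\Phi(m)[\hat\sigma]|\le K\|\sigma\|\|\Phi\|_\infty$. Apply this to $\Phi(\cdot+s\hat\sigma)$ and integrate over $0\le s\le1$, to obtain

$$|E\Phi(m+\hat\sigma)-E\Phi(m)|\le K\|\sigma\|\,\|\Phi\|_\infty.$$

Such functions $\Phi$ determine the total variation norm on the product $\sigma$-field, and (8) follows. ∎

*Proof of Theorem 1(b).* Suppose that $\sigma_n\to\sigma$ weakly, with all the measures supported in $|u|\le r'<1$. Choose $r\in(r',1)$. By Cauchy's formula, $\sigma_n-\sigma$ has the same moments as the measure

$$\frac{dz}{2\pi i}\int\frac{(\sigma_n-\sigma)(du)}{z-u}\qquad\text{on }|z|=r,$$

whose norm tends to zero. By Proposition 1, for every measurable set $N$ of sequences,

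$$P(m+\hat\sigma_n\in N)\to P(m+\hat\sigma\in N).\tag{13}$$

Now suppose that $P(m\in N)=0$, and let $\Lambda$ be the intensity measure of the points $(z_\lambda,c_\lambda)$. The Mecke formula (Last & Penrose, 2017, Theorem 4.1) gives

$$\int P\big(m+(cz^j)_j\in N\big)\,\Lambda(dz,dc)=E\sum_{\lambda\in S}1_{\{m\in N\}}=0.$$

The integrand is continuous, by (13). It therefore vanishes for *every* $c$ and every $z$ with $e^{-1/a_0}<|z|<1$.

Thus the law of $m$, shifted by any such sequence $(cz^j)_j$, is absolutely continuous with respect to the unshifted law. By iteration, the same holds for finite sums of these sequences. By (13), it then holds for the shift $\hat\sigma$ whenever $\sigma$ is a measure on a circle of radius $r\in(e^{-1/a_0},1)$.

The sequence $e_j=2j^{-\alpha}\hat f_0(j)$ of a coarse function is of this form. It suffices to take the measure with density $\sum_je_jr^{-j}e^{-2\pi ijx}$ at $u=re^{2\pi ix}$, $0\le x<1$. Applying the conclusion to both $f_0$ and $-f_0$ shows that $f_0+f$ and $f$ have equivalent laws.

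Finally, $f^A$ follows the same model with $a_0$ replaced by $A$, and every value of $f_A$ is coarse for that model. This proves (2). ∎

*Proof of Theorem 1(c).* By (a) and (b), it suffices to show that identifiability at $\mu$ implies identifiability at each $\mu'<\mu$. Write $\Xi=\Xi'\cup\Xi''$, where the two parts are independent with intensity constants $\mu'$ and $\mu-\mu'$. Let $f'$ be the sum of $\Xi'$. From $(f',\Xi'')$ we can compute $f$, hence $\Xi$, and hence $\Xi'$. By Fubini's theorem, some fixed value of $\Xi''$ gives a rule that recovers $\Xi'$ from $f'$ almost surely. ∎

### 2.3. Known positions and scales

*Proof of Theorem 2.* Suppose that $\mu<\kappa$. Let $u$ be a node, with weight $c_u$, and let $B$ be the product of $\varphi_z$ over the other nodes of scale at most $A$. The quantity

$$\{uB(u)\}^{-1}\sum_\lambda c_\lambda z_\lambda B(z_\lambda)$$

is a function of $(S,m)$. Given $S$, and for large $A$, it differs from $c_u$ by a centred normal variable. By (6), the variance is at most

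$$CA^{2\mu+2\epsilon}\sum_{a>A}a^{-2\beta}.$$

This tends to zero for small $\epsilon$, because $\sum a^{\gamma-2\beta}<\infty$ almost surely for every $\gamma<2\kappa$. So $c_u$ is determined by $(S,f)$.

Suppose next that $\mu>\kappa$, and fix $A$ and a point $u$ of the disc. Carry out the construction of Section 2.2 with cells of scale greater than $A$ and with $\mu_h>\kappa$. This time take

$$R(z)=\frac{B_L(u)}{(u-z)B_L(z)},$$

which has simple poles. Since $|B_L(u)|$ decreases to zero almost surely, the residues satisfy $\sum_kP_kz_k^j\to u^j$ for every $j$. By (9) with $q=2$,

$$E\sum_kt_l^{-2\beta}|P_k|^2\le C\sum_lt_l^{2\mu_h-2\kappa}<\infty$$

uniformly in $L$.

By Fatou's lemma, a subsequence of the vectors $(P_k)$ is almost surely bounded in the space $\ell^2(S)$ with weights $a^{2\beta}$. The moments are continuous functionals on this space, because $\sum a^{-2\beta}<\infty$. A weak limit $(x_\lambda)$ therefore satisfies

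$$\sum_{a>A}x_\lambda z_\lambda^j=u^j\quad(j\ge1),\qquad\sum_{a>A}a^{2\beta}|x_\lambda|^2<\infty.$$

The existence of such a vector is a property of the nodes of scale greater than $A$ alone. By independence, it holds almost surely for each node $u$ of scale at most $A$.

The Cameron–Martin theorem states that shifting independent normal variables gives an equivalent law if the standardized shifts are square summable. Hence (2) holds conditionally on $S$, and the result follows by the argument given after (2). ∎

### 2.4. Opacity: compactly supported wavelets

*Proof of Theorem 3(a).* We expand a given function in the available wavelets one octave at a time. Each step uses random approximation in the manner of Maurey (see Pisier, 1981).

Let $k\ge1$ be the order of the zero of the entire function $\hat\psi$ at the origin, and choose $\delta/2<s<\tau-1/2$. For $v$ of mean zero, put

$$\rho(\xi)=|\xi|^{-2k}+|\xi|^{2s},\qquad\|v\|_l^2=\sum_{j\ne0}\rho(2^{-l}j)\,|\hat v(j)|^2.$$

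Let $O_l$ be the set of indices with $2^l\le a<2^{l+1}$. Since $|\hat\psi(\xi)|^2\rho(\xi)\le C(1+|\xi|)^{2s-2\tau}$, we have $\|\psi_\lambda\|_{l+1}\le C$ for $\lambda\in O_l$.

The operator $v\mapsto\int_{O_l}\langle v,\psi_\lambda\rangle\psi_\lambda\,da\,db$ multiplies $\hat v(j)$ by $\chi(2^{-l}j)$, where

$$\chi(\xi)=\int_1^2|\hat\psi(\xi/a)|^2\,\frac{da}a.$$

The function $\chi$ is continuous, positive away from zero, and comparable to $|\xi|^{2k}$ near zero. So, for each $R$, we have $1/\chi\le C_R\,\rho$ on $0<|\xi|\le R$.

Let $v$ be a possible value of $f_A$. Choose $l_0$ with $2^{l_0}>A$, and set $v_{l_0}=v$. Given $v_l$, let $u_l$ have Fourier coefficients $\hat v_l(j)/\chi(2^{-l}j)$ for $0<|j|\le R2^l$, and zero otherwise. Define

$$x_\lambda=\mu^{-1}\langle u_l,\psi_\lambda\rangle\quad(\lambda\in O_l),\qquad v_{l+1}=v_l-\sum_{\lambda\in S\cap O_l}x_\lambda\psi_\lambda.$$

By Parseval's identity,

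$$\mu\int_{O_l}x_\lambda^2\,da\,db\le C_R\,\mu^{-1}\|v_l\|_l^2.\tag{14}$$

The points in $O_l$ are independent of $v_l$. Given $v_l$, the mean of $v_{l+1}$ is the part of $v_l$ with frequencies $|j|>R2^l$. The formula for the variance of a Poisson sum, together with (14), gives

$$E\big(\|v_{l+1}\|_{l+1}^2\mid v_l\big)\le\left\{\sup_{|\xi|>R}\frac{\rho(\xi/2)}{\rho(\xi)}+\frac{CC_R}\mu\right\}\|v_l\|_l^2.$$

The supremum tends to $2^{-2s}<2^{-\delta}$ as $R\to\infty$. We may therefore choose $R$, and then $\mu$, so that the expression in braces is some $\vartheta<2^{-\delta}$. These choices do not depend on $A$ or $v$.

It follows that $E\|v_l\|_l^2\le C\vartheta^l$. Since $\rho\ge1$, we have $v=\sum x_\lambda\psi_\lambda$ almost surely. Moreover, by (14),

$$E\sum_\lambda a^\delta x_\lambda^2\le C\sum_l(2^\delta\vartheta)^l<\infty.$$

The Cameron–Martin theorem, applied conditionally on $S$, gives (2). ∎

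### 2.5. Low intensity: compactly supported wavelets

*Proof of Theorem 3(b) and (c).* Since $\delta>1$, we have $\tau>1$, and $\psi$ is Hölder continuous. Poisson and normal tail bounds show that, almost surely for all large $l$, each point lies in at most $Cl$ supports from $O_l$, and $|\omega_\lambda|\le la^{-\delta/2}$ on $S\cap O_l$.

The sum over $O_l$ then has supremum norm $O(l^22^{-l(\delta-1)/2})$. For small $H>0$, its $H$-Hölder seminorm satisfies the same bound multiplied by $2^{lH}$. Thus (1) converges absolutely and uniformly. Moreover $\psi$, $f$ and $f^A$ are $H$-Hölder for some $H\in(0,1)$ depending only on $\psi$ and $\delta$.

We next find points that avoid all the fine components, by a branching argument of the kind used by Chayes, Chayes & Durrett (1988). Fix an integer $M\ge6$ with $M-2>M^{1-H}$. Divide the circle into $M^g$ equal closed arcs of *generation* $g$, each with $M$ children, and put $A_g=2\ell M^g$.

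Call an arc of generation $g$ *hit* if it meets the support of a component with $A_g<a\le A_{g+1}$. This has probability at most $3\mu\ell MA_g^{-\zeta}$. Under our assumptions, this bound is at most $1/(2M^2)$ for all large $g$, and we consider only such $g$.

Call an arc *clear* if it is the root of an infinite tree of arcs, none of them hit, in which every arc has at least $M-2$ children. Let $p_n$ be the supremum, over arcs, of the probability that there is no such tree of depth $n$. Among three children, two are not adjacent, and the events for non-adjacent arcs are independent. Hence

$$p_0\le\frac1{2M^2},\qquad p_{n+1}\le\frac1{2M^2}+\frac{M^2}2p_n^2.$$

By induction $p_n\le M^{-2}$, so each arc is clear with probability at least $1-M^{-2}$. At the limit points of the tree of a clear arc of generation $g$, all components with $a>A_g$ vanish.

To prove (b), choose a closed arc $J$ and a bounded open set $D$ of indices such that $\psi_\lambda$ has no zero on $J$ for $\lambda\in D$. Choose $g$ so large that $J$ contains an arc of generation $g$ and $A=A_g$ exceeds all the scales in $D$.

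For a continuous function $F$, let $Z_n(F)$ count the arcs of generation $n$ in $J$ that contain a zero of $F$. Put

$$\mathcal E=\{F:Z_n(F)\ge(M-2)^{n-g}\text{ for all }n\ge g\}.$$

If $\Xi_A$ is empty and the chosen arc is clear, then $f\in\mathcal E$. So $P(f\in\mathcal E)>0$.

On the other hand, for $\lambda\in D$ the function $f^A/\psi_\lambda$ is $H$-Hölder on $J$. It maps each arc of generation $n$ onto an interval of length $O(M^{-nH})$, and therefore

$$\int_{\mathbb R}Z_n(f^A+\omega\psi_\lambda)\,d\omega\le CM^{n(1-H)}.$$

Since $M-2>M^{1-H}$, the set of $\omega$ for which $f^A+\omega\psi_\lambda\in\mathcal E$ has measure zero. Consider the event that $f\in\mathcal E$ and $\Xi_A$ consists of a single component, with index in $D$. It is null under the joint law but not under the product of the marginals. This proves (b).

To prove (c), note that Chebyshev's inequality and the Borel–Cantelli lemma give the following almost sure property. In every arc $J$ with rational endpoints, more than half of the arcs of generation $g$ are clear for all large $g$.

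Suppose that two configurations with this property, and with uniformly convergent series, have the same sum. Suppose also that their coefficients differ at some index $\lambda$, an absent component having coefficient zero. Take $J$ in the interior of the support of $\psi_\lambda$. For large $g$, the scale of $\lambda$ is below $A_g$, and some arc of generation $g$ in $J$ is clear for both configurations.

At each common arc the two trees share at least $M-4\ge2$ children. They therefore have uncountably many common limit points, and the two finite sums over $a\le A_g$ agree at all of these. The limit points accumulate at some $x\in J$ that is not an endpoint of any of the finitely many supports involved. This contradicts (U). ∎

### 2.6. Noisy observations

*Proof of Theorem 4.* For (a), the pairs $(\Xi,Y_n)$ and $(\Xi',Y_n)$ have the same law. In particular, the random constants in (4) and (6) for $\Xi'$ have distributions that do not depend on $n$.

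Both $f$ and the sum of $\Xi'$ differ from the data by white noise of level $n^{-1/2}$. Since $\alpha>1/2$, (3) gives $\|m-m'\|_{\ell^2}=O_P(n^{-1/2})$. The Taylor coefficients of a finite Blaschke product $B$ have $\ell^2$ norm one. So, uniformly in $B$,

$$\Big|\sum_{\Xi}c_\lambda z_\lambda B(z_\lambda)-\sum_{\Xi'}c'_\lambda z'_\lambda B(z'_\lambda)\Big|=O_P(n^{-1/2}).\tag{15}$$

Choose $2\mu_0<\gamma<\kappa-1/2$, and put

$$A=n^{1/(2\gamma)},\qquad s_n=n^{-1/2}A^{2\mu_0+2\epsilon}.$$

Here $\epsilon=0$ if $\zeta>0$, and otherwise $\epsilon>0$ is small enough that $s_n\to0$. By (4), components of scale greater than $A$ contribute $O_P(n^{-1/2})$ to (15).

Let $u$ be a node of $\Xi_{A_0}$, and let $u'$ be the node of $\Xi'$ that minimizes $|\varphi_{u'}(u)|$. Let $B$ be the product of the factors $\varphi_z$ over the nodes of scale at most $A$ in $\Xi$ other than $u$, and in $\Xi'$ other than $u'$. By (6), $1/|B(u)|=O_P(A^{2\mu_0+2\epsilon})$.

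Applying (15) to $\varphi_{u'}B$ gives $|c_u\,u\,\varphi_{u'}(u)B(u)|=O_P(n^{-1/2})$. Hence $|u-u'|=O_P(s_n)$. Applying (15) to $B$ itself gives

$$\Big|c_u-c'_{u'}\frac{u'B(u')}{uB(u)}\Big|=O_P(s_n).$$

The other nodes are bounded away from $u$ in probability. On the segment from $u$ to $u'$, the logarithmic derivative of $B$ is therefore $O_P(\sum_{a\le A}1/a)$, where the sum runs over both configurations. This is $O_P(1)$ if $\zeta>0$ and $O_P(\log n)$ if $\zeta=0$. Thus $|c_u-c'_{u'}|$ is $O_P(s_n)$ or $O_P(s_n\log n)$ respectively.

Taking $\gamma$ close to $\kappa-1/2$ and $\epsilon$ small gives the stated rates. The statement with $\Xi$ and $\Xi'$ interchanged follows by exchangeability.

For (b), let $q(\xi,f)$ be the density of the law of $(\Xi_A,f)$ with respect to the product of its marginals. It is positive almost everywhere. The posterior density of $\Xi_A$ with respect to the prior is $E\{q(\xi,f)\mid Y_n\}$.

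Realize the observed Fourier coefficients as $\hat f(j)+W_j(n)/n$, where the $W_j$ are independent complex Brownian motions. Then $Y_n$ is sufficient for $(Y_1,\dots,Y_n)$, and the whole sequence determines $f$. By martingale convergence, the posterior density converges to $q(\xi,f)$ in $L^1$ for almost every $\xi$. Dominated convergence in $\xi$ completes the proof. ∎

## 3. Concluding remarks

The factor of two between Theorems 1 and 2 reflects the number of unknowns. A component with known position and scale has one complex parameter, and corresponds to a simple pole of $R$. A freely placed component has two, and corresponds to a double pole. Between $\kappa/2$ and $\kappa$ the coefficients are determined once the points are known, and yet the model is opaque. In this range the loss of identifiability is due entirely to not knowing the positions and scales.

Opacity concerns the components and does not prevent estimation of the function itself. For a user who wishes to interpret the components, however, the constant in the intensity is an important part of the prior specification. Theorem 4 shows that it can decide whether their posterior concentrates, even when the model is correct.

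Two questions remain open. First, Theorem 1 implies that $\mu_c/\kappa\to1/2$ as $\kappa\to\infty$, but it does not give the exact value of $\mu_c$. Nor does it exclude a phase within the stated interval that is neither identifiable nor opaque. Secondly, for Daubechies wavelets we have proved a transition in opacity when $\delta>1$, but we have not proved identifiability at low intensity. Theorem 3(c) needs (U), which we do not claim for these wavelets.

## Appendix: Moments of random Blaschke products

We use the notation of Section 2.2. Constants may depend on $q$, $r$, $h$, $p$ and $l_0$.

**Lemma 1.** *The bounds (9) hold for every $q>0$.*

*Proof.* Let $I_{k'}$ be the indicator that cell $k'$ is active. For a point $x$ of the disc lying outside all the open cells, put

$$T(x)=-\log|B_L(x)|=\sum_{k'}I_{k'}\,G(x,z_{k'}),$$

where the sum is over cells of level at most $L$. Both $u$ and $z\in\partial Q_k$ are such points $x$. The summands are independent.

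Since $p$ has compact support, $|\varphi_{z_{k'}}(x)|\ge c$. Hence

$$G(x,z_{k'})\le C\{1-|\varphi_{z_{k'}}(x)|^2\}.\tag{16}$$

The cells are disjoint, with hyperbolic diameters bounded above and hyperbolic areas bounded below. By (5) and (16), the sum over $k'$ of the squared suprema of the summands is therefore at most

$$C\int_{|y|<1}\frac{(1-|x|^2)^2}{|1-\bar yx|^4}\,d^2y=C\pi.$$

Hoeffding's lemma states that $Ee^{q(X-EX)}\le e^{q^2s^2/2}$ if $|X|\le s$. Applying it to each cell gives

$$Ee^{-qT(u)}\le Ce^{-qET(u)},\qquad Ee^{q\{T(z)-T(u)\}}\le Ce^{q\{ET(z)-ET(u)\}}.\tag{17}$$

By (16), omitting cell $k$ changes $T(z)-T(u)$ by a bounded amount. It remains only to estimate the means.

Consider level $l'$. Write $N=N_{l'}$ and $Z=\exp(-t_{l'}w)$, where $(w,v)$ has density $p$. The cells of this level are rotations of one another by the $N$th roots of unity, and

$$\prod_{\nu=0}^{N-1}\big|\varphi_{Ze^{-2\pi i\nu/N}}(x)\big|=\big|\varphi_{Z^N}(x^N)\big|.$$

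The contribution of this level to $ET(x)$ is therefore

$$g_{l'}(x)=\pi_h\,E\,G(x^N,Z^N).$$

Since $Nt_{l'}=1/h+O(t_{l'})$, the modulus $|Z^N|$ stays in a compact subinterval of $(0,1)$, and

$$\pi_h\,E\log(1/|Z^N|)=h\mu_h+O(t_{l'}).$$

Also, $G(y,Z^N)=\log(1/|Z^N|)+O(|y|)$ for $y$ near zero, while $G(y,Z^N)=O(1-|y|)$ for $|y|$ near one.

For $|u|\le r$, it follows that $g_{l'}(u)=h\mu_h+O(t_{l'})$. For $z\in\partial Q_k$, the quantity $\log(1/|z^N|)$ is comparable to $e^{(l'-l)h}$. Hence

$$g_{l'}(z)=\begin{cases}O\big(e^{-(l-l')h}\big),&l'\le l,\\[2pt] h\mu_h+O(t_{l'})+O\big(\exp\{-ce^{(l'-l)h}\}\big),&l'>l.\end{cases}$$

The expansions above prove this when $|l-l'|$ is large. For the boundedly many remaining levels it asserts only that $g_{l'}(z)=O(1)$. This holds because (5) and (16) bound the sum over such a level by $C\sum_{\nu\in\mathbb Z}(1+\nu^2)^{-1}$.

All the error terms are summable over $l'$, uniformly in $l$ and $L$. We conclude that

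$$ET(u)=Lh\mu_h+O(1),\qquad ET(z)-ET(u)=-lh\mu_h+O(1).$$

Since $t_l=e^{-lh}$, substitution in (17) proves (9). ∎

## References

Abramovich, F., Sapatinas, T. & Silverman, B.W. (2000). Stochastic expansions in an overcomplete wavelet dictionary. *Probab. Theory Relat. Fields* **117**, 133–144.

Bally, V. & Clément, E. (2011). Integration by parts formula and applications to equations with jumps. *Probab. Theory Relat. Fields* **151**, 613–657.

Bismut, J.-M. (1983). Calcul des variations stochastique et processus de sauts. *Z. Wahrsch. Verw. Gebiete* **63**, 147–235.

Bomash, G. (1992). A Blaschke-type product and random zero sets for Bergman spaces. *Ark. Mat.* **30**, 45–60.

Brown, L., Shields, A. & Zeller, K. (1960). On absolutely convergent exponential sums. *Trans. Amer. Math. Soc.* **96**, 162–183.

Candès, E.J. & Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67**, 906–956.

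Chayes, J.T., Chayes, L. & Durrett, R. (1988). Connectivity properties of Mandelbrot's percolation process. *Probab. Theory Relat. Fields* **77**, 307–324.

Chu, J.-H., Clyde, M.A. & Liang, F. (2009). Bayesian function estimation using continuous wavelet dictionaries. *Statist. Sinica* **19**, 1419–1438.

Donoho, D.L. & Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA* **100**, 2197–2202.

House, L.L., Clyde, M.A. & Wolpert, R.L. (2011). Bayesian nonparametric models for peak identification in MALDI-TOF mass spectroscopy. *Ann. Appl. Statist.* **5**, 1488–1511.

Kechris, A.S. (1995). *Classical Descriptive Set Theory*. Springer.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

LeBlanc, E. (1990). A probabilistic zero set condition for the Bergman space. *Michigan Math. J.* **37**, 427–438.

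Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Saes, G. & Seuret, S. (2023). Multifractal analysis of sums of random pulses. *Math. Proc. Cambridge Philos. Soc.* **175**.

Schiebinger, G., Robeva, E. & Recht, B. (2018). Superresolution without separation. *Inf. Inference* **7**, 1–30.

Seip, K. (1993). Beurling type density theorems in the unit disk. *Invent. Math.* **113**, 21–39.

Sibilev, R.V. (1996). A uniqueness theorem for Wolff–Denjoy series. *St. Petersburg Math. J.* **7**, 145–168.

Wolpert, R.L., Clyde, M.A. & Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Statist.* **39**, 1916–1962.

Wu, Y. & Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* **56**, 3721–3748.
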